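# A short proof of Kangtunyakarn's strong convergence theorem for equilibrium problems, variational inequalities and strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kangtunyakarn (2011) studied a Halpern-type iteration in a Hilbert space for finitely many generalized equilibrium problems, finitely many variational inequalities and countably many strict pseudo-contractions. Assuming a common solution, the usual monotonicity and continuity conditions, and restrictions on the step sizes and weights, that paper proves strong convergence to the common solution nearest to the anchor. We give a short proof of the full theorem, under somewhat weaker restrictions on the parameters. The identity for the squared norm of a convex combination turns one step of the iteration into a penalty estimate for the nearest point problem, and a single subsequence argument completes the proof. Apart from elementary Hilbert space facts, we quote only the existence result that makes the iteration well defined.

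**Keywords:** Halpern iteration, generalized equilibrium problem, variational inequality, strict pseudo-contraction, fixed point

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the *generalized equilibrium problem* asks for $z\in C$ with

$$F(z,y)+\langle Az,y-z\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

We write $EP(F,A)$ for its solution set. The case $A=0$ is the equilibrium problem [1], with solution set $EP(F)$. The case $F=0$ is the variational inequality, with solution set $VI(C,A)$. For $\mu>0$, the mapping $A$ is *$\mu$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y\in C$.

A mapping $T:C\to C$ is a *$\kappa$-strict pseudo-contraction*, where $\kappa<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\quad\forall x,y\in C.\tag{1.2}$$

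We allow $\kappa<0$, so that averaged mappings need no separate treatment. Expanding the left side shows that (1.2) is equivalent to

$$\frac{1-\kappa}{2}\|(I-T)x-(I-T)y\|^2\le\langle(I-T)x-(I-T)y,\,x-y\rangle.\tag{1.3}$$

The fixed point set of $T$ is written $\operatorname{Fix}(T)$.

Halpern [2] approximated fixed points by mixing a fixed anchor into every step. Qin et al. [3] used a scheme of this kind to solve equilibrium and fixed point problems simultaneously. To handle infinitely many strict pseudo-contractions $T_1,T_2,\dots$, Kangtunyakarn [4] used the following relative of the $W$-mapping of Shimoji and Takahashi [5]. Take triples $\rho_j=(\alpha_1^j,\alpha_2^j,\alpha_3^j)\in[0,1]^3$, each with sum $1$, and put

$$U_{n,n+1}=I,\qquad U_{n,j}=\alpha_1^jT_jU_{n,j+1}+\alpha_2^jU_{n,j+1}+\alpha_3^jI\quad(j=n,\dots,1).\tag{1.4}$$

The *$S$-mapping* is $S_n=U_{n,1}$. The iteration in [4] is

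$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n(a_nS_nx_n+b_nBx_n+c_ny_n).\tag{1.5}$$

Here $B$ is a $K$-mapping [6] built from $N$ variational inequalities, and $y_n$ averages the solutions of $N$ regularized equilibrium problems. Under the hypotheses recalled in Theorem 3.1 and Remark 3.2 below, [4, Theorem 3.1] states that $x_n$ converges strongly to the common solution nearest to $u$.

The proof in [4] first constructs $S=\lim S_n$, establishes uniform convergence on bounded sets and identifies $\operatorname{Fix}(S)$. It then proves that the iterates are bounded and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [7]. Finally, it merges all the mappings by Bruck's lemma [8] and applies the demiclosedness principle and Xu's lemma [9].

The shortest alternative that we know in the literature is to apply a general theorem on sequences of mappings, such as that of Aoyama, Kimura and Kohsaka [10] or of Aoyama and Toyoda [11]. Aoyama [12] simplified a related result in this way. For (1.5), one must then verify a strong nonexpansiveness property and an asymptotic fixed point condition for the composite mappings; see [13] for tools of this kind. The convergence argument itself moves into the general theorem. In [11], it consists of a boundedness proof, a first pass showing by Maingé's lemma [14] that the distances to the solution converge, and a second pass showing by Xu's lemma that their limit is zero. A recent proof by Barros et al. [15] uses a different scalar lemma and concerns finitely many sets in a finite-dimensional space.

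**Question.** Can the convergence of (1.5) be read off from one step of the iteration, without a limit mapping or a general convergence theorem?

We show that it can. Let $z$ be the common solution nearest to $u$. Expanding a square gives

$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n\big(\|u-z\|^2-D_n\big),$$

where $D_n$ is a weighted squared distance to $u$ plus a penalty with weight of order $1/\alpha_n$. Along a subsequence on which $D_n$ is bounded, the first part bounds $x_n$, and the penalty forces its weak cluster points to be common solutions. No common solution is closer to $u$ than $z$. Hence $\liminf D_n\ge\|u-z\|^2$, and convergence follows.

This argument needs no preliminary proof of boundedness or asymptotic regularity, no division into cases, and none of the lemmas of Suzuki, Bruck and Maingé. One elementary lemma treats $S_n$, $B$ and the equilibrium steps together.

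## 2 Preliminaries

We use the standard facts on weak convergence (written $\rightharpoonup$) and metric projections. We also use the identity

$$\Big\|\sum_kt_kp_k-z\Big\|^2=\sum_kt_k\|p_k-z\|^2-\sum_{k<l}t_kt_l\|p_k-p_l\|^2,\tag{2.1}$$

valid for every finite convex combination in $H$ and every $z\in H$.

The fixed point set of a $\kappa$-strict pseudo-contraction is closed and convex, since

$$\operatorname{Fix}(T)=\Big\{p\in C:\ \tfrac{1-\kappa}{2}\|x-Tx\|^2\le\langle x-Tx,x-p\rangle\ \ \forall x\in C\Big\}.$$

One inclusion follows from (1.3), and the other by taking $x=p$.

**Definition 2.1** [6]. Given $G_1,\dots,G_N:C\to C$ and $\theta_1,\dots,\theta_N\in[0,1]$, put

$$V_0=I,\qquad V_i=\theta_iG_iV_{i-1}+(1-\theta_i)V_{i-1}\quad(i=1,\dots,N).$$

The *$K$-mapping* generated by these data is $V_N$.

Our bifunctions satisfy the customary conditions: for all $x,y,w\in C$,

- (A1) $F(x,x)=0$;
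- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The following classical result serves only to define the equilibrium steps at every point of $C$.

**Lemma 2.1** [1, 16]. *If $F$ satisfies (A1)–(A4), $r>0$ and $w\in H$, then some $v\in C$ satisfies $F(v,y)+\frac1r\langle y-v,v-w\rangle\ge0$ for all $y\in C$.*

The next lemma is the known fact that forward–backward mappings are averaged (see, e.g., [17]). We include a direct proof.

**Lemma 2.2.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be $\mu$-inverse strongly monotone, and let $0<r<2\mu$. For each $x\in C$, exactly one point $v=Jx$ of $C$ satisfies*

$$F(v,y)+\langle Ax,y-v\rangle+\frac1r\langle y-v,v-x\rangle\ge0\quad\forall y\in C.\tag{2.2}$$

*The mapping $J$ is a strict pseudo-contraction with the negative constant $\frac r{2\mu}-1$, and $\operatorname{Fix}(J)=EP(F,A)$. If $F=0$, then $J=P_C(I-rA)$.*

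*Proof.* Existence is Lemma 2.1 with $w=x-rAx$. Let $v,v'$ be solutions for $x,x'$, and put $g=Ax-Ax'$ and $h=(x-v)-(x'-v')$. Test each inequality at the other solution and add. By (A2),

$$\langle h,v-v'\rangle\ge r\langle g,v-v'\rangle=r\langle g,x-x'-h\rangle\ge r\mu\|g\|^2-r\|g\|\|h\|\ge-\frac r{4\mu}\|h\|^2.$$

Therefore

$$\|v-v'\|^2=\|x-x'\|^2-2\langle h,v-v'\rangle-\|h\|^2\le\|x-x'\|^2+\Big(\frac r{2\mu}-1\Big)\|h\|^2.$$

This gives uniqueness (take $x=x'$) and (1.2). For $v=x$, inequality (2.2) is (1.1). For $F=0$, it is the usual characterization of $P_C(x-rAx)$. □

The last lemma combines one level of the estimate [4, (2.10)] with the demiclosedness of $I-T$ (see [18]). Both are proved here.

**Lemma 2.3.** *Let $T:C\to C$ be a $\kappa$-strict pseudo-contraction with $Tz=z$. Let $a,b,c\ge0$ have sum $1$, with $a>0$ and $b>\kappa$. Suppose that $x_n,p_n\in C$ and $\|p_n-z\|\le\|x_n-z\|$, and put*

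$$p_n'=aTp_n+bp_n+cx_n.$$

*Then:*

(a) $\|p_n'-z\|\le\|x_n-z\|$;

(b) *if $x_n\rightharpoonup q$ and $p_n'-x_n\to0$, then $p_n-x_n\to0$ and $Tq=q$.*

*Proof.* Put $e_n=p_n-Tp_n$. By (2.1) and (1.2),

$$\begin{aligned}\|p_n'-z\|^2&\le a\|Tp_n-z\|^2+b\|p_n-z\|^2+c\|x_n-z\|^2-ab\|e_n\|^2\\&\le\|x_n-z\|^2-a(b-\kappa)\|e_n\|^2,\end{aligned}$$

which proves (a). In (b), the sequence $\{x_n\}$ is bounded, so $\|x_n-z\|^2-\|p_n'-z\|^2\to0$. Hence $e_n\to0$ and

$$(a+b)(p_n-x_n)=p_n'-x_n+ae_n\to0.$$

In particular, $p_n\rightharpoonup q\in C$. With $e=q-Tq$, inequality (1.3) gives

$$\frac{1-\kappa}2\|e_n-e\|^2\le\langle e_n-e,p_n-q\rangle\to0.$$

Thus $e=0$. □

## 3 Main results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $i=1,\dots,N$, let $F_i:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $A_i:C\to H$ be $\mu_i$-inverse strongly monotone, and let*

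$$r_i,\lambda_i\in(0,2\mu_i),\qquad\theta_i\in(0,1],\qquad\delta_i>0,\qquad\sum_{i=1}^N\delta_i=1.$$

*Put $G_i=P_C(I-\lambda_iA_i)$, and let $B$ be the $K$-mapping generated by the $G_i$ and $\theta_i$. For $j\ge1$, let $T_j:C\to C$ be a $\kappa_j$-strict pseudo-contraction. Let $S_n$ be the $S$-mapping (1.4), where each $\rho_j\in[0,1]^3$ has sum $1$, $\alpha_1^j>0$ and $\alpha_2^j>\kappa_j$. Suppose that*

$$\mathfrak F=\bigcap_{j=1}^\infty\operatorname{Fix}(T_j)\cap\bigcap_{i=1}^NEP(F_i,A_i)\cap\bigcap_{i=1}^N\operatorname{Fix}(G_i)\ne\emptyset.$$

*Starting from $u,x_1\in C$, define $v_n^i,y_n,x_{n+1}\in C$ by*

$$\begin{cases}F_i(v_n^i,v)+\langle A_ix_n,v-v_n^i\rangle+\dfrac1{r_i}\langle v-v_n^i,v_n^i-x_n\rangle\ge0\quad\forall v\in C,\ i=1,\dots,N,\\[1mm] y_n=\sum_{i=1}^N\delta_iv_n^i,\\[1mm] x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n(a_nS_nx_n+b_nBx_n+c_ny_n),\end{cases}\tag{3.1}$$

*where $\alpha_n,\beta_n,\gamma_n,a_n,b_n,c_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=a_n+b_n+c_n=1$, and*

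(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iii) $\liminf a_n$, $\liminf b_n$ *and* $\liminf c_n$ *are positive.*

*Then $\{x_n\}$, $\{y_n\}$ and every $\{v_n^i\}$ converge strongly to $z=P_{\mathfrak F}u$, and*

$$\langle A_iz,x-z\rangle\ge0\quad\forall x\in C,\ i=1,\dots,N.\tag{3.2}$$

*Proof.* Let $J_i$ be the mapping of Lemma 2.2 for $(F_i,A_i,r_i)$, so that $v_n^i=J_ix_n$. By that lemma, $J_i$ and $G_i$ are strict pseudo-contractions with negative constants, and their fixed point sets are $EP(F_i,A_i)$ and $VI(C,A_i)$. Hence $\mathfrak F$ is closed and convex, and $z=P_{\mathfrak F}u$ exists and satisfies (3.2).

Write the iteration as $x_{n+1}=\alpha_nu+\sum_{k=0}^{N+2}t_n^kw_n^k$, where

$$\begin{aligned}(w_n^0,\dots,w_n^{N+2})&=(x_n,\ S_nx_n,\ Bx_n,\ v_n^1,\dots,v_n^N),\\(t_n^0,\dots,t_n^{N+2})&=(\beta_n,\ \gamma_na_n,\ \gamma_nb_n,\ \gamma_nc_n\delta_1,\dots,\gamma_nc_n\delta_N).\end{aligned}$$

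Then $\sum_kt_n^k=1-\alpha_n$, and (i)–(iii) give $\liminf_nt_n^k>0$ for each $k$. The rest of the proof has three steps.

**Step 1.** *We have $\|w_n^k-z\|\le\|x_n-z\|$ for all $n,k$. Moreover, if $x_n\rightharpoonup q$ and $w_n^k-x_n\to0$ for every $k$ along some subsequence, then $q\in\mathfrak F$.*

Each operation in the definitions of $S_nx_n$, $Bx_n$ and $v_n^i$ has the form treated in Lemma 2.3:

| $T$ | $p_n$ | $p_n'$ | $(a,b,c)$ |
|---|---|---|---|
| $T_j$ (for $n\ge j$) | $U_{n,j+1}x_n$ | $U_{n,j}x_n$ | $\rho_j$ |
| $G_i$ | $V_{i-1}x_n$ | $V_ix_n$ | $(\theta_i,1-\theta_i,0)$ |
| $J_i$ | $x_n$ | $v_n^i$ | $(1,0,0)$ |

In every row, $Tz=z$, $a>0$, and $b$ exceeds the constant of $T$. Since $U_{n,n+1}x_n=V_0x_n=x_n$, repeated use of part (a) shows that every point in the table lies within $\|x_n-z\|$ of $z$.

Along the given subsequence, apply part (b) in the opposite direction. In the first row, $U_{n,j}x_n-x_n\to0$ implies both $T_jq=q$ and $U_{n,j+1}x_n-x_n\to0$. The premise holds for $j=1$, so induction gives $T_jq=q$ for every $j$. The second row, taken for $i=N,\dots,1$, likewise gives $G_iq=q$. The third gives $J_iq=q$. Thus $q\in\mathfrak F$.

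**Step 2.** *The numbers*

$$D_n=\sum_{k=0}^{N+2}t_n^k\Big(\|u-w_n^k\|^2+\frac{\beta_n}{\alpha_n}\|x_n-w_n^k\|^2\Big)$$

*satisfy $\liminf D_n\ge\|u-z\|^2$.*

We may assume that $L=\liminf D_n$ is finite. Pass to a subsequence along which $D_n\to L$. Along it, $\{x_n\}$ is bounded because $\beta_n\|u-x_n\|^2\le D_n$, and

$$\|x_n-w_n^k\|^2\le\frac{\alpha_nD_n}{\beta_nt_n^k}\to0\quad\text{for every }k.$$

Along a further subsequence $x_n\rightharpoonup q$, and $q\in\mathfrak F$ by Step 1. Also

$$D_n\ge\sum_kt_n^k\|u-w_n^k\|^2=(1-\alpha_n)\|u-x_n\|^2+o(1).$$

Weak lower semicontinuity of the norm and the choice of $z$ now give $L\ge\|u-q\|^2\ge\|u-z\|^2$.

**Step 3.** *The sequences converge to $z$.*

Put $s_n=\|x_n-z\|^2$. Apply (2.1) to $x_{n+1}$, and keep only the negative terms from pairs containing $u$ or $w_n^0=x_n$. These terms add up to $-\alpha_nD_n$. By the bound in Step 1,

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\big(\|u-z\|^2-D_n\big).\tag{3.3}$$

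Let $\varepsilon>0$. By Step 2, there is $m$ such that $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$ for all $n\ge m$. Since $\sum\alpha_n=\infty$,

$$s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{l=m}^n(1-\alpha_l)\to0.$$

Hence $\limsup s_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to z$. Finally, $\|v_n^i-z\|\le\|x_n-z\|$ gives $v_n^i\to z$ and therefore $y_n\to z$. □

*Remark 3.2.* Theorem 3.1 contains [4, Theorem 3.1], where our $\mu_i$ and $\theta_i$ are called $\alpha_i$ and $\beta_i$. That theorem imposes the following further conditions, which we did not need:

- $\lambda_i\in(0,1]\subset(0,2\mu_i)$, all $r_i$ lie in one interval contained in every $(0,2\mu_i)$, and $\theta_i<1$ for $i<N$;
- $\alpha_1^j,\alpha_2^j,\alpha_3^j\in(\sup_l\kappa_l,1)$ with all $\kappa_l\ge0$, and $\sup_j(\alpha_1^j+\alpha_2^j)<1$;
- $a_n,b_n,c_n$ converge to limits in $(0,1)$.

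Positivity of the $\delta_i$ is implicit in [4], where it is needed to apply Bruck's lemma, and it cannot be omitted. For example, take $C=\mathbb R$, $N=2$, $T_j=I$, $A_i=0$, $F_1=0$, $F_2(x,y)=y^2-x^2$, $(\delta_1,\delta_2)=(1,0)$ and $x_1=u=1$. Then $x_n=1$ for all $n$, whereas $\mathfrak F=\{0\}$.

*Remark 3.3.* Several ideas in the proof are borrowed. Passing through a composite mapping one level at a time is familiar from [4, 5, 13]. Step 2 follows the classical convergence argument for penalty methods, and the product estimate in Step 3 is the usual proof of Xu's lemma [9]. Placing a residual divided by $\alpha_n$ in the error term of a recursion is also a known device in work on proximal point and split feasibility algorithms, although we cannot name its first use.

Our simplification has two parts. First, we keep the distances to $u$ supplied by (2.1), in place of the usual term $\langle u-z,x_{n+1}-z\rangle$. The single quantity $D_n$ then yields boundedness, feasibility and the comparison with $z$. Second, we apply Lemma 2.3 directly to the iterates, so no fixed point set of a composite or limit mapping has to be computed.

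## 4 Applications

The convergence statements of [4, Theorems 4.1 and 4.2] follow as well.

**Theorem 4.1.** *Let $C$, $F_i$, $\delta_i$, $T_j$, $S_n$ and the six parameter sequences be as in Theorem 3.1, and let $r_i>0$. Suppose that $\mathfrak F=\bigcap_j\operatorname{Fix}(T_j)\cap\bigcap_iEP(F_i)\ne\emptyset$. For $u,x_1\in C$, run (3.1) with $A_i=0$ and $B=I$. Then $\{x_n\}$, $\{y_n\}$ and every $\{v_n^i\}$ converge strongly to $P_{\mathfrak F}u$.*

*Proof.* The zero mapping is $\mu$-inverse strongly monotone for every $\mu>0$, and it gives $G_i=B=I$ on $C$. Thus Theorem 3.1 applies. □

**Theorem 4.2.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be $\mu$-inverse strongly monotone, and let $r,\lambda\in(0,2\mu)$. Let $T:C\to C$ be a $\kappa$-strict pseudo-contraction with $0\le\kappa<1$, and put $R=\kappa I+(1-\kappa)T$. Suppose that $\mathfrak F=\operatorname{Fix}(T)\cap EP(F,A)\cap VI(C,A)\ne\emptyset$. For $u,x_1\in C$, let $v_n=Jx_n$ be given by (2.2), and let*

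$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big(aRx_n+bP_C(I-\lambda A)x_n+cv_n\big).$$

*Assume that all six coefficients lie in $(0,1)$, that $\alpha_n+\beta_n+\gamma_n=a+b+c=1$, and that (i) and (ii) hold. Then $\{x_n\}$ and $\{v_n\}$ converge strongly to $P_{\mathfrak F}u$.*

*Proof.* By (2.1) and (1.2), $R$ is nonexpansive, and clearly $\operatorname{Fix}(R)=\operatorname{Fix}(T)$. Put $\eta=\frac12\inf_n\beta_n>0$. Take $N=1$, $\theta_1=1$, $T_1=R$, $T_j=I$ for $j\ge2$, and $\kappa_j=0$, $\rho_j=(1,\eta,0)/(1+\eta)$ for all $j$. Then $B=P_C(I-\lambda A)$ and $S_n=(R+\eta I)/(1+\eta)$, so

$$x_{n+1}=\alpha_nu+(\beta_n-\eta a\gamma_n)x_n+(1+\eta a)\gamma_n\,\frac{(1+\eta)aS_nx_n+bBx_n+cv_n}{1+\eta a}.$$

Since $\eta\le\beta_n-\eta a\gamma_n\le\beta_n$, this is an instance of (3.1) satisfying (i)–(iii). □
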